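\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\big\langle #1\big\rangle_{\kappa}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\par\noindent}
\title{When can seasonality destroy the stationarity of a continuous-time GARCH process?}
\author{Claude}
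\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare a semi-L\'evy driven COGARCH$(p,q)$ process with the processes obtained by averaging its periodic jump measure over time shifts, partly or fully. The model is taken in minimal form, its kernel $h$ is non-negative and integrable, and the jumps have a logarithmic moment. We prove that periodic stationarity always passes from an averaged model to the seasonal one if and only if an explicit family of functions built from $h$ is positive semidefinite. This condition is equivalent to concavity of the Lyapunov exponent in the jump measure, and to the corresponding statements for volatility moments of any order in $(0,1]$. Under it, every stationarity condition for a L\'evy driver applies to all seasonal drivers with that average. The condition holds for the orders $(1,1)$ and $(1,2)$, and we determine exactly when it holds for $(2,2)$ and $(1,3)$. It fails whenever $q-p\geq3$. In that case a seasonal model can have no stationary volatility although its L\'evy average has one with finite mean. For moments of order greater than one, the comparison with all averages holds only for COGARCH$(1,1)$.
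\end{abstract}

\section{Introduction}
The ARCH and GARCH models of Engle \cite{E} and Bollerslev \cite{Bo} describe a volatility which is fed by past squared returns. Kl\"uppelberg et al.\ \cite{KLM} carried this mechanism to continuous time, and found the exact stationarity condition of the resulting COGARCH$(1,1)$ process. Brockwell et al.\ \cite{BCL} defined the COGARCH$(p,q)$ process, in which a past jump acts on the volatility through a CARMA kernel $h$, and gave sufficient conditions for stationarity.

Trading activity changes over the day and over the week. For this reason Mohammadi, Rezakhah and Modarresi \cite{MRM,MRM2} replaced the L\'evy noise by a semi-L\'evy process, whose jump rate and jump law depend on the season. They obtained periodic stationarity under a matrix norm condition. As in the discrete-time theory of Bougerol and Picard \cite{BP} and its periodic version by Aknouche and Bibi \cite{AB}, the exact condition is the negativity of a Lyapunov exponent. For $q\geq2$ this exponent belongs to a product of non-commuting random matrices and is rarely computable. So it does not answer the first question raised by the seasonal model: if a model is stationary when a season is averaged out, is it still stationary when the season is put back?

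Related comparisons are known in other fields. For deterministic population models, Clairambault et al.\ \cite{CGP} bounded the periodic growth rate from below by that of a model with geometrically averaged birth rates. Comparisons with the arithmetic average have been studied in particular models \cite{BO,CGL}. Rolski \cite{Ro} proved Ross's conjecture that a fluctuating arrival rate increases the workload of a single server queue. We know of no classification of the kernels for which averaging acts in a fixed direction, even for the growth rate of the mean.

In this paper we give such a classification for COGARCH$(p,q)$ processes in minimal form with a non-negative integrable kernel. The drivers are arbitrary semi-L\'evy processes with a logarithmic moment, and averaging means any mixture of time shifts of the jump measure. Theorem \ref{main} shows that stationarity always passes from an averaged model to the seasonal one if and only if, for every $T>0$, the symmetric function given by
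\[
h(s)h(T-t)\big[h(t)h(T-s)-h(T)h(t-s)\big],\qquad 0<s\leq t<T,
\]
is positive semidefinite. This is also exactly the condition for the Lyapunov exponent to be concave in the jump measure. The same holds for volatility moments of order at most one, and this range cannot be enlarged when $q\geq2$. The general counterexamples use a partial average. For $q\leq2$ and for $q-p\geq3$ we show that the classification is unchanged if only the full, L\'evy, average is allowed.

The main step is that, under this condition, a suitable entry of the random matrix product is a log-concave polynomial in the squared jumps. We apply one local criterion for log-concavity twice, first in the jump sizes and then in the Poisson intensities. The criterion is a version of the local-to-global principle for Lorentzian polynomials of Br\"and\'en and Huh \cite{BH} and Anari et al.\ \cite{ALOV}. Our proof of it uses the Bochner method of Boudou et al.\ \cite{BCDP}, see also \cite{KKO}. The passage to fractional powers of the coefficients follows \cite[Theorem 1.7]{ALOV}. For the converse we isolate a window of length $T$ between two bursts of jumps, so that the matrices become nearly of rank one.

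Section 2 describes the model and its growth exponents. Section 3 states the comparison theorems. In Section 4 we identify kernels which satisfy the condition, and Section 5 gives examples. The proofs are collected in Section 6.

\section{Semi-L\'evy driven COGARCH processes}
We define drivers and their averages in subsection 2.1, the state process in subsection 2.2, and the growth exponents in subsection 2.3.

\subsection{Preliminaries}
A semi-L\'evy process $(S_t)_{t\in\R}$ with period $\tau$ is a stochastically continuous c\`adl\`ag process with independent increments whose laws are invariant under the shift by $\tau$. Its jump times $t_i$ and squared jumps $x_i$ form a Poisson process on $\R\times(0,\infty)$. We call the intensity measure $\nu$ of this process the \emph{driver}.

\begin{definition}
$\cM_\tau^0$ is the set of measures $\nu$ on $\R\times(0,\infty)$ which are $\tau$-periodic in time, give no mass to any set $\{t\}\times(0,\infty)$, and satisfy
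$\int_{(0,\tau]\times(0,\infty)}\log(1+x)\,d\nu<\infty$.
For $\kappa>0$, $\cM_\tau^\kappa$ is the subset on which $\int_{(0,\tau]\times(1,\infty)}x^\kappa d\nu<\infty$.
\end{definition}
Every such measure is the driver of a semi-L\'evy process. We call $\nu$ \emph{simple} if a period splits into finitely many intervals, on each of which $\nu=dt\,F(dx)$ for a finitely supported finite measure $F$. These drivers belong to the class of \cite{MRM}.

\begin{definition}
Let $\theta_s\nu$ be the time shift of $\nu$ by $s$. An \emph{average} of $\nu\in\cM_\tau^\kappa$ is a driver $\nu^\pi=\int\theta_s\nu\,\pi(ds)$, where $\pi$ is a probability measure on $[0,\tau]$. The uniform $\pi$ gives the \emph{L\'evy average} $\bar\nu$. The \emph{half-period average} is $\nu^*=(\nu+\theta_{\tau/2}\nu)/2$.
\end{definition}
For instance, averaging a weekly pattern over shifts by whole days removes the weekday effect and keeps the intraday effect. The L\'evy average removes both.

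\subsection{Structure of the state process}
Let $q\geq p\geq1$, $\alpha_0>0$, $\alpha_p\neq0$, $\alpha_{p+1}=\dots=\alpha_q=0$, and
\[
a(z)=\alpha_1+\dots+\alpha_pz^{p-1},\qquad b(z)=z^q+\beta_1z^{q-1}+\dots+\beta_q .
\]
Let $B$ be the companion matrix with last row $(-\beta_q,\dots,-\beta_1)$, and put $\ba=(\alpha_1,\dots,\alpha_q)'$ and $\be=(0,\dots,0,1)'$. The COGARCH$(p,q)$ process of \cite{BCL,MRM} is given by $dG_t=\sqrt{V_t}\,dS_t$ and
\begin{equation}\label{model}
V_t=\alpha_0+\ba'\bY_{t-},\qquad d\bY_t=B\bY_{t-}dt+\be V_t\,d[S,S]^{(d)}_t,
\end{equation}
where $[S,S]^{(d)}$ sums the squared jumps. Its \emph{kernel} is $h(t)=\ba'e^{Bt}\be$, with Laplace transform $a/b$.

\emph{Throughout, we assume that $a$ and $b$ are coprime, that the largest real part $\eta$ of a root of $b$ is negative, and that $h\geq0$ on $[0,\infty)$.} The first assumption says that the order is minimal. The last is the non-negativity condition of \cite[Theorem 5.1]{BCL} and \cite[Theorem 3.3]{MRM}. Note that $\int_0^\infty h=\alpha_1/\beta_q$, and that $h$ vanishes at $0$ to order exactly $q-p$.

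A jump $x$ acts on the state by the matrix $\Pi_x=I+x\be\ba'$. We have $\bY_t=J_{s,t}\bY_s+\bK_{s,t}$, where $\bK_{s,t}=\alpha_0\sum_{s<t_i\leq t}x_iJ_{t_i,t}\be$ and
\begin{equation}\label{J}
J_{s,t}=e^{B(t-s)}+\sum x_1\cdots x_n\,h(t_2-t_1)\cdots h(t_n-t_{n-1})\,e^{B(t-t_n)}\be\ba'e^{B(t_1-s)} .
\end{equation}
The sum is over all non-empty finite sets of jumps $s<t_1<\dots<t_n\leq t$. We call $J_{s,t}$ the propagator. Multiplying norms, and telescoping for $\bK$, gives
\begin{equation}\label{bound}
\|J_{s,t}\|+\|\bK_{s,t}\|\leq c\,e^{\|B\|(t-s)}\prod_{s<t_i\leq t}(1+\|\ba\|x_i).
\end{equation}
Here and below $c$ is a positive constant which may change from line to line.

Let $\cC$ be the closed convex cone generated by $e^{Bt}\be$, $t\geq0$. Write $\by_1\succeq\by_2$ if $\by_1-\by_2\in\cC$. Call times $t_1<\dots<t_{2q}$ \emph{generic} if $h(t_j-t_i)>0$ for $i\leq q<j$, and both $(\ba'e^{Bt_i})_{i\leq q}$ and $(e^{-Bt_j}\be)_{j>q}$ are bases. This property is translation invariant. Call $\varrho>0$ \emph{regular} if $\varrho,2\varrho,\dots,2q\varrho$ are generic.

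\begin{lemma}\label{cone}
(a) $\cC$ has non-empty interior, contains no line, and is preserved by all propagators. For $\by\in\cC$, adding jumps increases $J_{s,t}\by$.

(b) Fix $\bv\in\operatorname{int}\cC$ and a vector $\ell$ with $\ell'\by>0$ on $\cC\setminus\{0\}$. For matrices $A$ preserving $\cC$, the numbers $\|A\|$ and $\ell'A\bv$ are comparable up to constant factors.

(c) If the jump times in $(s,t]$ include generic times, then $J_{s,t}$ maps $\cC\setminus\{0\}$ into $\operatorname{int}\cC$, and $\bK_{s,t}\in\operatorname{int}\cC$. For $\nu\neq0$ this happens in a given period with positive probability. All $\varrho>0$ outside a discrete set are regular.

(d) For some $c>0$ the open set $\{t>0:h(t)>c\|e^{Bt}\|\}$ is unbounded.
\end{lemma}
Proof: Appendix, P1.

\subsection{Growth exponents}
For a positive random variable $W$ put $\av{W}=\kappa^{-1}\log EW^\kappa$ if $\kappa>0$, and $\langle W\rangle_0=E\log W$. This is non-decreasing in $\kappa$ and additive over products of independent variables. By \eqref{bound} and subadditivity we can define, for $\nu\in\cM_\tau^\kappa$,
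\begin{equation}\label{gamma}
\gamma_\kappa(\nu)=\lim_{n\to\infty}\frac{\av{\|J_{0,n\tau}\|}}{n\tau}=\inf_{n\geq1}\frac{\av{\|J_{0,n\tau}\|}}{n\tau}.
\end{equation}
Thus $\gamma_0$ is the top Lyapunov exponent. By Lemma \ref{cone}, $\gamma_\kappa\geq\eta$.

\begin{definition}
A driver $\nu\in\cM_\tau^\kappa$ is \emph{$\kappa$-stable} if \eqref{model} has a strictly periodically stationary solution on $\R$ with period $\tau$, with $V\geq0$ and $EV_t^\kappa<\infty$ for all $t$. For $\kappa=0$ no moment is required.
\end{definition}
The next lemma adapts the argument of Bougerol and Picard \cite{BP} to the cone $\cC$. It serves only as a tool.

\begin{lemma}\label{crit}
Let $\kappa\geq0$ and $\nu\in\cM_\tau^\kappa$. Then $\gamma_\kappa(\theta_s\nu)=\gamma_\kappa(\nu)$ for all $s$, and $\nu$ is $\kappa$-stable if and only if $\gamma_\kappa(\nu)<0$.
\end{lemma}
Proof: Appendix, P2.

\section{Periodic stationarity conditions}
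In this section we decide when stability passes from an averaged driver to the seasonal one. For $T>0$ let $\Gamma_T$ be the symmetric function on $(0,T)^2$ with
\begin{equation}\label{Gamma}
\Gamma_T(s,t)=h(s)h(T-t)\big[h(t)h(T-s)-h(T)h(t-s)\big],\qquad s\leq t .
\end{equation}
\begin{definition}
The kernel $h$ satisfies \emph{condition (H)} if the matrix $(\Gamma_T(t_i,t_j))_{i,j}$ is positive semidefinite for all $T>0$ and all $t_1,\dots,t_n\in(0,T)$.
\end{definition}

\begin{theorem}\label{main}
Fix $\kappa\in[0,1]$. The following statements are equivalent, where (b)--(e) are required for every period $\tau$.

(a) The kernel satisfies (H).

(b) If some average of $\nu\in\cM_\tau^\kappa$ is $\kappa$-stable, then $\nu$ is $\kappa$-stable.

(c) The drivers in $\cM_\tau^\kappa$ which are not $\kappa$-stable form a convex set.

(d) $\gamma_\kappa$ is concave on $\cM_\tau^\kappa$.

(e) $\gamma_\kappa(\nu)\leq\gamma_\kappa(\nu^\pi)$ for all $\nu\in\cM_\tau^\kappa$ and all $\pi$.

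\noindent If (H) fails, there is a simple driver with $\gamma_\kappa(\nu^*)<0<\gamma_\kappa(\nu)$.
\end{theorem}
Proof: Appendix, P3 and P4.

\medskip
The theorem allows the jump law to vary with the season, and it allows infinite activity and periods without any jumps. Under (H), any stationarity condition for L\'evy drivers can therefore be applied to $\bar\nu$. One consequence is a test which uses only the mean rate of squared jumps,
\[
m(\nu)=\frac1\tau\int_{(0,\tau]\times(0,\infty)}x\,d\nu .
\]
\begin{corollary}\label{mean}
Under (H), every driver with $m(\nu)\alpha_1<\beta_q$ has a periodically stationary volatility with finite mean. The bound is sharp: a L\'evy driver in $\cM_\tau^1$ is $1$-stable if and only if $m(\nu)\alpha_1<\beta_q$.
\end{corollary}
Proof: Appendix, P5.

\medskip
For $q=1$ the matrices commute, and
\[
\gamma_\kappa(\nu)=-\beta_1+\frac1\tau\int_{(0,\tau]\times(0,\infty)}\frac{(1+\alpha_1x)^\kappa-1}{\kappa}\,d\nu,
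\]
with the integrand $\log(1+\alpha_1x)$ for $\kappa=0$. So averaging changes nothing. For all other orders, seasonality can create stationarity, and the restriction $\kappa\leq1$ in Theorem \ref{main} is necessary.

\begin{theorem}\label{limits}
Let $q\geq2$.

(a) For each $\kappa\in[0,1)$ there is a simple driver with $\gamma_\kappa(\nu)<0<\gamma_\kappa(\nu^*)$.

(b) For each $\kappa>1$ there is a simple driver with $\gamma_\kappa(\nu^*)<0<\gamma_\kappa(\nu)$.
\end{theorem}
Proof: Appendix, P4.

\begin{remark}
If $\int x\,\nu(dt,dx)=m(t)dt$, then $\gamma_1(\nu)$ is the top Floquet exponent of $\dot\by=(B+m(t)\be\ba')\by$. So under (H) the periodic renewal equation with kernel $h$ and rate $m(t)\geq0$ grows no faster than the equation with the arithmetically averaged rate.
\end{remark}

\section{Characterization of the kernels}
We now express (H) through the parameters in the low orders, and give a sufficient condition in every order.

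\begin{proposition}\label{kernels}
(a) If $e^{-\eta t}h(t)$ is concave on $[0,\infty)$, then (H) holds.

(b) For $q=2$, (H) holds if and only if $\Delta:=\alpha_1^2-\beta_1\alpha_1\alpha_2+\beta_2\alpha_2^2>0$. In particular it holds for every COGARCH$(1,2)$ process. Otherwise $\Delta<0$ and $h$ is log-convex.

(c) For the order $(1,3)$, (H) holds if and only if $3h'+\beta_1h\geq0$ on $[0,\infty)$. This is so whenever the roots of $b$ are real.
\end{proposition}
Proof: Appendix, P6.

\medskip
In the following cases even the comparison with the L\'evy average fails.

\begin{proposition}\label{levy}
Suppose that $q-p\geq3$, or that $p=q$ and $|\eta|\alpha_1<\alpha_q\beta_q$. Then there is a simple driver with $\gamma_1(\bar\nu)<0<\gamma_0(\nu)$. The second case includes all models with $q=2$ and $\Delta<0$.
\end{proposition}
Proof: Appendix, P7.

\medskip
Together with Theorem \ref{main}, these two propositions give the following.
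\begin{corollary}
Condition (H) fails whenever $q-p\geq3$. If $q\leq2$ or $q-p\geq3$, then (H) holds if and only if every driver with a $0$-stable L\'evy average is $0$-stable.
\end{corollary}
For the other orders we do not decide whether comparison with the L\'evy average alone forces (H).

By Theorem \ref{limits}(a), no kernel with $q\geq2$ reverses Theorem \ref{main} for all drivers at $\kappa=0$. A reverse inequality does hold for log-convex kernels, if only the arrival rate is seasonal and we compare with $\bar\nu$. Its proof adapts Rolski's time change argument \cite{Ro}.

\begin{proposition}\label{ross}
Let $h$ be log-convex, $\kappa\geq0$, and $\nu(dt,dx)=\lambda(t)dt\,F(dx)\in\cM_\tau^\kappa$. Then $\gamma_\kappa(\nu)\geq\gamma_\kappa(\bar\nu)$.
\end{proposition}
Proof: Appendix, P8.

\section{Examples}
We illustrate the results on three families of kernels.

\begin{example}\rm
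The process simulated in \cite[Example 5.1]{MRM} has order $(1,3)$, with $b(z)=z^3+5z^2+9z+5$ and $\alpha_1=0.03$. Here
\[
h(t)=\tfrac{\alpha_1}{2}\big(e^{-t}-e^{-2t}(\cos t+\sin t)\big),\qquad
3h'+5h=\alpha_1e^{-t}\big(1+e^{-t}(2\sin t-\cos t)\big).
\]
The last expression is non-negative on $[0,\pi]$, where $\sin t\geq0$, and beyond $\pi$, where $\sqrt5e^{-t}<1$. So (H) holds.

The five seasons of that example have expected jump counts $8-3\sqrt3/\pi$, $8$, $8+3\sqrt3/\pi$, $12+6/\pi$, $12-6/\pi$. Their mean squared jumps are $10$, $1$, $2.8125$, $17$, $1.5$, and $\tau=12$. Thus $m(\nu)<29.2$. By Corollary \ref{mean}, the volatility is periodically stationary with finite mean for all $0<\alpha_1\leq0.17$. This remains true for any other period and seasonal pattern with the same $m(\nu)$.
\end{example}

\begin{example}\rm
The kernel $t^{q-1}e^{-t}$ has order $(1,q)$. It satisfies (H) if and only if $q\leq3$. In particular, log-concavity of $h$ does not imply (H).
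\end{example}

\begin{example}\rm
Let $h(t)=\sum_{j=1}^qc_je^{\eta_jt}$ with $\eta_q<\dots<\eta_1<0$, $c_1>0$ and $h(0)\geq0$. If $c_2,\dots,c_q<0$, then Proposition \ref{kernels}(a) applies, and $\gamma_0(\nu)\leq\gamma_0(\bar\nu)$ for every driver. If $c_2,\dots,c_q>0$, then $h$ is log-convex, and $\gamma_0(\nu)\geq\gamma_0(\bar\nu)$ whenever only the arrival rate is seasonal.
\end{example}

\section{Appendix}

\pf{P1: Proof of Lemma \ref{cone}}
(a) The vectors $B^k\be$, $0\leq k<q$, form a basis, since $B$ is a companion matrix. Hence $\cC$ has interior. The vectors $\ba'B^k$, $0\leq k<q$, form a basis, since $a$ and $b$ are coprime. Every $\by\in\cC$ satisfies $\ba'e^{Bt}\by\geq0$ for $t\geq0$, so $\cC$ contains no line. Each term of \eqref{J} preserves $\cC$, which gives the other claims.

(b) On $\cC$ we have $\|\by\|\leq c\,\ell'\by$. Choose $\varepsilon>0$ with $\bv\pm\varepsilon\by\in\cC$ for all unit vectors $\by$. Then
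$2\varepsilon\|A\by\|\leq\|A(\bv+\varepsilon\by)\|+\|A(\bv-\varepsilon\by)\|\leq2c\,\ell'A\bv$.
The reverse bound is clear.

(c) For generic jump times and $\by\in\cC\setminus\{0\}$,
\[
J_{s,t}\by\succeq\sum_{i\leq q<j}x_ix_jh(t_j-t_i)\big(\ba'e^{B(t_i-s)}\by\big)e^{B(t-t_j)}\be,\qquad
\bK_{s,t}\succeq\alpha_0\sum_{j>q}x_je^{B(t-t_j)}\be .
\]
Both right sides are combinations, with strictly positive coefficients, of a basis contained in $\cC$. So they are interior points.

Genericity is the non-vanishing of one real analytic function of the times. Since $((e^{B\varrho}-I)/\varrho)^k\to B^k$, all small $\varrho$ are regular. So the non-regular values are isolated. By Fubini's theorem, the zero set of a non-zero real analytic function is null for any product of atomless measures. Thus any $2q$ jump times are almost surely generic.

(d) Fix a regular $\varrho$. Using the bases $\ba'e^{Bi\varrho}$ and $e^{Bj\varrho}\be$, $0\leq i,j<q$, we get $\|e^{Bt}\|\leq c\max_{0\leq k\leq2q-2}h(t+k\varrho)$. Also $\|e^{B(t+k\varrho)}\|\leq c\|e^{Bt}\|$ for these $k$. \hfill$\Box$

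\pf{P2: Proof of Lemma \ref{crit}}
Split $J_{s,s+(n+1)\tau}$ at the times $\tau$ and $(n+1)\tau$. By independence and \eqref{bound},
\begin{equation}\label{shift}
\av{\|J_{s,s+(n+1)\tau}\|}\leq\av{\|J_{0,n\tau}\|}+c,\qquad 0\leq s\leq\tau .
\end{equation}
So $\gamma_\kappa(\theta_s\nu)\leq\gamma_\kappa(\nu)$, and equality follows by shifting back.

The criterion is trivial for $\nu=0$, so let $\nu\neq0$. Put $A_k=J_{-k\tau,0}$ and $\zeta_k=\bK_{-(k+1)\tau,-k\tau}$. If $\gamma_\kappa<0$, then $\gamma_0<0$. The series $\bY_0=\sum_{k\geq0}A_k\zeta_k$ then converges almost surely by the root test, and in $L^\kappa$ if $\kappa>0$. Its shifts by multiples of $\tau$, with the recursion $\bY_t=J_{s,t}\bY_s+\bK_{s,t}$, give the required solution, and it lies in $\cC$.

Conversely, take a periodically stationary solution with $V\geq0$. We have $\bY_t-e^{Bn\tau}\bY_{t-n\tau}\in\cC$, and the subtracted term tends to $0$ in probability. So $\bY_t\in\cC$. Hence $\sum_{k<n}A_k\zeta_k\preceq\bY_0$ for all $n$, and $A_k\zeta_k\to0$ almost surely.

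By Lemma \ref{cone}(c), $\mathbb P(\zeta_k\succeq\delta\bv)>0$ for some $\delta>0$. Also $\zeta_k$ is independent of the jumps in $(-k\tau,0]$. By the conditional Borel--Cantelli lemma, on the event that $\|A_k\|>\varepsilon$ infinitely often, almost surely $\|A_k\|>\varepsilon$ and $\zeta_k\succeq\delta\bv$ hold together infinitely often. By Lemma \ref{cone}(b) this event is null. So $\|A_k\|\to0$ almost surely. By \cite[Lemma 3.4]{BP}, products of i.i.d.\ matrices with $E\log^+\|\cdot\|<\infty$ which tend to zero almost surely have a negative top exponent. Thus $\gamma_0<0$, and $\bY_0$ equals the series above.

Now let $\kappa>0$ and $EV_0^\kappa<\infty$. Almost surely $V_0\geq\ba'J_{-\tau,0}\bY_{-\tau}$. The vector $\ba'J_{-\tau,0}$ is independent of $\bY_{-\tau}$, and with positive probability it is strictly positive on $\cC\setminus\{0\}$. Hence $E\|\bY_0\|^\kappa<\infty$. The remainders $A_k\bY_{-k\tau}\preceq\bY_0$ tend to $0$ almost surely, and so in $L^\kappa$. Since $\bY_{-k\tau}\succeq\zeta_k$, independence gives $E\|A_k\|^\kappa\leq cE(\ell'A_k\bY_{-k\tau})^\kappa\to0$. By \eqref{gamma}, $\gamma_\kappa<0$. \hfill$\Box$

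\pf{P3: Proof of Theorem \ref{main}, sufficiency of (H)}
We write $I+i$ for $I\cup\{i\}$ and $z^I$ for $\prod_{i\in I}z_i$.

\begin{lemma}\label{local}
Let $c_I>0$ for $I\subset\{1,\dots,n\}$. Suppose that for every $I$ the matrix
\[
M^I_{ii}=1,\qquad M^I_{ij}=1-\frac{c_Ic_{I+i+j}}{c_{I+i}c_{I+j}}\quad(i\neq j),\qquad i,j\notin I,
\]
is positive semidefinite. Then $F(z)=\sum_Ic_Iz^I$ is log-concave on $[0,\infty)^n$.
\end{lemma}
\emph{Proof.} Fix $z\in(0,\infty)^n$, and let $I$ be random with law $\mu(I)=c_Iz^I/F(z)$. For distinct $i,j\notin I$ put $r_i=\mu(I+i)/\mu(I)$ and $r_{ij}=\mu(I+i+j)/\mu(I)$. For a function $f$ of $I$ put $u_i(I)=f(I+i)-f(I)$ and
\[
\mathcal Lf(I)=\sum_{i\in I}u_i(I\setminus\{i\})-\sum_{i\notin I}r_iu_i(I).
\]
All sums in the next formulas run over indices outside $I$, unless marked otherwise. We use the identity $E\sum_{i\in I}\phi(I\setminus\{i\},i)=E\sum r_i\phi(I,i)$. It shows that $\mathcal L$ is symmetric in $L^2(\mu)$, with $E(f\mathcal Lf)=E\sum r_iu_i^2$. So the null space of $\mathcal L$ consists of the constants. The same identity gives
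\[
E(\mathcal Lf)^2=E\sum r_iu_i^2+E\sum_{i\neq j}r_{ij}\big[u_i(I+j)u_j(I+i)-2u_i(I)u_j(I+i)\big]+E\sum_{i,j}r_ir_ju_iu_j .
\]
The difference $u_i(I+j)-u_i(I)$ is symmetric in $i$ and $j$. Completing the square, we get
\[
E(\mathcal Lf)^2=E(f\mathcal Lf)+E\sum_{i\neq j}r_{ij}\big(u_i(I+j)-u_i(I)\big)^2+E\sum_{i,j}M^I_{ij}\,r_iu_i\,r_ju_j\geq E(f\mathcal Lf).
\]
So every non-zero eigenvalue of $\mathcal L$ is at least $1$, and $\operatorname{Var}f\leq E\sum r_iu_i^2$. For $f(I)=\sum_{i\in I}w_i$ this reads
\[
\sum_{i,j=1}^nw_iw_jz_iz_j\,\partial_i\partial_j\log F=\operatorname{Var}\Big(\sum_{i\in I}w_i\Big)-E\sum_{i\in I}w_i^2\leq0 .
\]
Continuity extends the conclusion to the boundary. \hfill$\Box$

\medskip
For a finite configuration $\omega=\{(t_i,x_i)\}$ in $(0,T)\times(0,\infty)$, \eqref{J} gives
\begin{equation}\label{Z}
Z_T(\omega):=\ba'J_{0,T}\be=\sum_Ic_Ix^I .
\end{equation}
Here $c_I$ is the product of the values of $h$ at the lengths of the gaps into which $(t_i)_{i\in I}$ cuts $[0,T]$. This is a continuous symmetric function of the points, also where times coincide. Assume (H) for the rest of P3.

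\emph{Step 1: log-concavity in the jump sizes.} Suppose that $h(t)=0$ for some $t>0$. Then $\Gamma_T(t,t)=0$ for all $T>t$. By (H), $\Gamma_T(s,t)=-h(s)h(T-t)h(T)h(t-s)$ vanishes for all $0<s<t<T$. This is impossible, as the zeros of $h$ are isolated. So $h>0$ on $(0,\infty)$. Dividing $\Gamma_T(s,t)$ by $h(s)h(T-s)\cdot h(t)h(T-t)$, we see that
\begin{equation}\label{k}
k_T(s,t)=1-\frac{h(T)h(t-s)}{h(t)h(T-s)},\qquad s\leq t,
\end{equation}
extended symmetrically, is positive semidefinite. Also $k_T(t,t)\leq1$.

Fix distinct times $t_i$, so that all $c_I$ in \eqref{Z} are positive. If $t_i$ and $t_j$ lie in different gaps of $I$, then $M^I_{ij}=0$. If $i\neq j$ and both lie in the gap $(u,u+T')$, then $M^I_{ij}=k_{T'}(t_i-u,t_j-u)$. So $M^I$ is a positive semidefinite block diagonal matrix plus a non-negative diagonal matrix. By Lemma \ref{local}, $Z=Z_T$ is log-concave in $x\in[0,\infty)^n$.

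\emph{Step 2: fractional powers.} Now fix the $x_i$ as well, and let $Z(I)$ be the value of $Z$ when only the points in $I$ are kept. By Step 1, the matrix $N_{ij}=\partial_iZ\,\partial_jZ-Z\,\partial_i\partial_jZ$, evaluated at $(x_l1_{\{l\in I\}})_l$, is positive semidefinite. So is
\[
Q_{ij}=\frac{x_ix_jN_{ij}}{Z(I+i)Z(I+j)},\qquad i,j\notin I .
\]
Since $Z$ is affine in each variable,
\[
Q_{ii}=\Big(1-\frac{Z(I)}{Z(I+i)}\Big)^2<1,\qquad Q_{ij}=1-\frac{Z(I)Z(I+i+j)}{Z(I+i)Z(I+j)}\quad(i\neq j).
\]
In particular $|Q_{ij}|<1$. For $0<\kappa\leq1$ the power series of $1-(1-r)^\kappa$ has non-negative coefficients. By the Schur product theorem, $(1-(1-Q_{ij})^\kappa)_{i,j}$ is positive semidefinite. It stays so when its diagonal is raised to $1$. By Lemma \ref{local}, for any fixed set $I_0$,
\begin{equation}\label{Fk}
z\mapsto\sum_{I\cap I_0=\emptyset}Z(I_0\cup I)^\kappa z^I\quad\text{is log-concave for }z\geq0 .
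\end{equation}

\emph{Step 3: from the entry to the norm.} Fix a regular $\varrho$. Let $D$ be the propagator over $(0,(2q+1)\varrho]$ with jumps $x=1$ at $\varrho,\dots,2q\varrho$. By Lemma \ref{cone}(c) we may take $\bv=D\be$ and $\ell'=\ba'D$ in Lemma \ref{cone}(b). For a configuration $\omega$ in $[0,t]$ put
\begin{equation}\label{U}
U_t(\omega)=\ell'J_{0,t}\bv=\ba'DJ_{0,t}D\be .
\end{equation}
This is comparable to $\|J_{0,t}\|$, with constants independent of $t$ and $\omega$. It also has the form \eqref{Z} on a longer interval, with a set $I_0$ of $4q$ additional fixed points.

\emph{Step 4: the Poisson limit.} Let $\mu$ be a finite measure on $\mathcal R=[0,t]\times[\varepsilon,1/\varepsilon]$. Put $\Psi_t(\mu)=\av{U_t(\omega)}$, where $\omega$ is Poisson with intensity $\mu$. For $\kappa>0$,
\begin{equation}\label{series}
e^{\mu(\mathcal R)+\kappa\Psi_t(\mu)}=\sum_{k\geq0}\frac1{k!}\int_{\mathcal R^k}U_t^\kappa\,d\mu^{\otimes k}.
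\end{equation}
The integrand is continuous and at most $c^{k+1}$. So $\Psi_t$ is weakly continuous.

Given $\mu_0$ and $\mu_1$, approximate them weakly by measures on a common finite set of points with distinct times, with largest weight tending to $0$. Let $z_0,z_1$ be the weight vectors. The polynomial \eqref{Fk} at $(1-w)z_0+wz_1$ is the series \eqref{series} for the discrete measure, with repeated points omitted. For each $k$, the mass of the omitted $k$-tuples tends to $0$. By dominated convergence the polynomial tends to \eqref{series} for $(1-w)\mu_0+w\mu_1$. Since $\mu(\mathcal R)$ is linear in $\mu$, $\Psi_t$ is concave for $0<\kappa\leq1$.

\emph{Step 5: conclusion.} Apply Step 4 to the restrictions of drivers to $\mathcal R$. It gives concavity in $\nu$, and
\begin{equation}\label{jensen}
\Psi_t(\nu^\pi)\geq\int\Psi_t(\theta_s\nu)\,\pi(ds)
\end{equation}
for finitely supported $\pi$. The restriction of $\theta_s\nu$ is weakly continuous in $s$, because $\nu$ has no atoms in time. So \eqref{jensen} extends to all $\pi$. Both statements pass to $\kappa=0$ as $\kappa\downarrow0$. They then pass to unrestricted jump sizes as $\varepsilon\downarrow0$, by monotone convergence in \eqref{J}.

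By Step 3, $\Psi_{n\tau}(\nu)/(n\tau)\to\gamma_\kappa(\nu)$. This proves (d). By \eqref{gamma} and shift invariance, $\Psi_{n\tau}(\theta_s\nu)\geq n\tau\gamma_\kappa(\nu)-c$ for all $s$. So \eqref{jensen} proves (e). By Lemma \ref{crit}, (d) implies (c) and (e) implies (b). \hfill$\Box$

\pf{P4: Necessity of (H), and proof of Theorem \ref{limits}}
It is convenient to allow jumps at fixed times first. A \emph{scheme} has period $\tau\in\{\varrho,2\varrho\}$, with $\varrho$ regular. It consists of finitely many deterministic jumps per period, including one at each multiple of $\varrho$, and of Poisson points whose periodic intensity is finitely supported in each period. Simultaneous jumps act by the commuting matrices $\Pi_x$. The exponents of a scheme are defined by \eqref{gamma}, using the propagator $A^{(n)}$ over $[0,n\tau)$.

Put $X(\xi)=(e^{h(0)\xi}-1)/h(0)$, read as $\xi$ if $h(0)=0$. Then $\exp(\xi\be\ba')=\Pi_{X(\xi)}$. From a scheme we build simple drivers $\nu_j$ as follows. Each Poisson atom at time $t$ is spread uniformly over $(t,t+1/j)$. Each deterministic jump $X(\xi)$ at time $t$ is replaced by Poisson points of size $\xi/j$, with expected number $j$, uniform on $(t,t+1/j)$.

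\begin{lemma}\label{approx}
For every $\kappa\geq0$, $\gamma_\kappa(\nu_j)$ tends to the exponent $\gamma_\kappa$ of the scheme.
\end{lemma}
\emph{Proof.} Consider a window replacing a deterministic jump, and let $N_j$ be its number of points. Its propagator differs from $(I+\xi\be\ba'/j)^{N_j}$ by at most $(e^{\|B\|/j}-1)(1+\xi\|\ba\|/j)^{N_j}$ in norm. Since $N_j/j\to1$, it tends to $\Pi_{X(\xi)}$ in probability. So for fixed $n$ the matrices $A^{(n)}$ converge in law to that of the scheme. By \eqref{bound}, each of their moments is bounded in $j$.

Put $r(A)=\min\{\ell'A\by:\by\in\cC,\ \ell'\by=1\}$. On matrices preserving $\cC$ this function is continuous, supermultiplicative and at most $c\|A\|$. Also $r(A^{(n)})\geq r(e^{Bn\tau})>0$. Thus, for each $\nu_j$ and for the scheme,
\[
\av{r(A^{(n)})}\leq n\tau\gamma_\kappa\leq\av{\|A^{(n)}\|}.
\]
By uniform integrability, both bounds converge to those of the scheme as $j\to\infty$.

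The first $2q$ periods of the scheme contain deterministic jumps at generic times. By the proof of Lemma \ref{cone}(c), monotonicity and compactness, $A^{(2q)}\by\succeq c(\ell'\by)\bv$ on $\cC$, with a non-random $c>0$. Hence $\av{r(A^{(n)})}\geq\av{\|A^{(n-2q)}\|}-c$ for the scheme. So its two bounds, divided by $n\tau$, have the same limit. \hfill$\Box$

\medskip
Fix $\kappa\geq0$ and $T>0$ with $h(T)>0$. For a finitely supported measure $\mu$ on $(0,T)\times(0,\infty)$ put $\Phi(\mu)=\av{Z_T(\omega)}$, where $\omega$ is Poisson with intensity $\mu$.

\begin{lemma}\label{window}
Let $\mu_0=(\mu_++\mu_-)/2$, and suppose that $\delta=\Phi(\mu_+)+\Phi(\mu_-)-2\Phi(\mu_0)\neq0$. Then there is a simple driver $\nu$ such that $\gamma_\kappa(\nu)$ has the sign of $\delta$ and $\gamma_\kappa(\nu^*)$ has the opposite sign.
\end{lemma}
\emph{Proof.} By Lemma \ref{cone}(c),(d), we can let $L\to\infty$ along a sequence on which $\varrho=T+L$ is regular and $e^{BL}/h(L)$ converges to a matrix $\Theta$. Then $\ba'\Theta\be=1$. Fix $w>0$ and put $X=(w/h(L))^{1/2}$, so that $X\to\infty$.

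Consider the scheme of period $2\varrho$ with deterministic jumps $X$ at all times $i\varrho$ and $i\varrho+T$. In the windows $(i\varrho,i\varrho+T)$ place Poisson points whose intensities are alternately shifts of $\mu$ and $\mu'$. The propagators over half periods are
\[
A_i=e^{BL}\Pi_XJ_i\Pi_X ,
\]
where the $J_i$ are the independent propagators of the windows. Put $Z_i=\ba'J_i\be$.

For $\by\in\cC$ we have $\Pi_X\by\succeq X(\ba'\by)\be$, so $\ba'A_i\by\geq wZ_i\,\ba'\by$. Hence
\[
2\varrho\gamma_\kappa\geq2\log w+\Phi(\mu)+\Phi(\mu').
\]
As $L\to\infty$, we have $A_i\to wZ_i\Theta\be\ba'$ and $\|A_i\|\leq c\|J_i\|$. The matrix $\Theta\be\ba'$ is idempotent. By \eqref{gamma} and the reverse Fatou lemma, for every $n$,
\[
\limsup_{L\to\infty}2\varrho\gamma_\kappa\leq2\log w+\Phi(\mu)+\Phi(\mu')+n^{-1}\log\|\Theta\be\ba'\| .
\]
So $2\varrho\gamma_\kappa\to2\log w+\Phi(\mu)+\Phi(\mu')$.

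Choose $w$ such that this limit is $\delta/2$ for the pair $(\mu_+,\mu_-)$. It is then $-\delta/2$ for $(\mu_0,\mu_0)$. Fix a large $L$, and apply Lemma \ref{approx} to both schemes. The driver $\nu_j$ of the second is the half-period average of the driver $\nu_j$ of the first. \hfill$\Box$

\medskip
We now find the sign of $\delta$ for small intensities. Put $W=Z_T/h(T)$. For a point $y=(t,x)$ put
\[
u=\frac{x}{h(T)+xh(t)h(T-t)} .
\]
As $x$ varies, $u$ takes all small positive values. By \eqref{Z}, for two points,
\[
W(y,y')=W(y)W(y')\big(1-uu'\Gamma_T(t,t')\big).
\]
The Poisson series shows that $\Phi(\varepsilon\mu)$ is the sum of $\log h(T)$, a term linear in $\varepsilon\mu$, and $\frac{\varepsilon^2}{2}\iint H\,d\mu\,d\mu+O(\varepsilon^3)$. Here
\[
H(y,y')=W(y)^\kappa W(y')^\kappa f_\kappa\big(uu'\Gamma_T(t,t')\big),
\]
with $f_\kappa(r)=((1-r)^\kappa-1)/\kappa$ and $f_0(r)=\log(1-r)$. For the measures $\varepsilon\mu_\pm$ we obtain
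\[
\delta=\frac{\varepsilon^2}{4}\iint H\,d\sigma\,d\sigma+O(\varepsilon^3),\qquad\sigma=\mu_+-\mu_- .
\]
Here $\sigma$ is an arbitrary finitely supported signed measure, so the factors $W(y)^\kappa$ can be absorbed into it. Therefore $\delta$ can be given the sign of any non-zero value of
\begin{equation}\label{form}
\sum_{i,j}w_iw_jf_\kappa\big(u_iu_j\Gamma_T(t_i,t_j)\big),\qquad\text{where } f_\kappa(r)=-r+\tfrac{\kappa-1}{2}r^2+O(r^3).
\end{equation}

\emph{Necessity of (H).} Suppose that $\Gamma_T$ is not positive semidefinite. Then $h(T)>0$, since otherwise $\Gamma_T(s,t)=h(s)h(T-s)\cdot h(t)h(T-t)$. Take $t_i,w_i$ with $\sum w_iw_j\Gamma_T(t_i,t_j)<0$, and take all $u_i$ equal and small. Then \eqref{form} is positive. Lemma \ref{window} gives a simple $\nu$ with $\gamma_\kappa(\nu^*)<0<\gamma_\kappa(\nu)$. Since $\nu^*$ is the midpoint of $\nu$ and one of its shifts, each of (b)--(e) fails. This completes the proof of Theorem \ref{main}.

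\emph{Theorem \ref{limits}.} Suppose that $\Gamma_T(t,t)=0$ whenever $h(T)>0$. By continuity, $h(t)h(T-t)=h(0)h(T)$ identically. Then $h$ is an exponential and $q=1$. So for $q\geq2$ we can fix $t<T$ with $h(T)>0$ and $g=\Gamma_T(t,t)\neq0$. Take $t_1=t_2=t$, $(u_1,u_2)=(u,2u)$ and $(w_1,w_2)=(2,-1)$. The linear term of \eqref{form} cancels, and the sum equals
\[
2(\kappa-1)g^2u^4+O(u^6).
\]
For small $u$ it has the sign of $\kappa-1$. Lemma \ref{window} gives both parts. \hfill$\Box$

\pf{P5: Proof of Corollary \ref{mean}}
Put $m=m(\nu)$. For the driver $\bar\nu$, \eqref{J} gives $EJ_{0,t}=e^{(B+m\be\ba')t}$. By Lemma \ref{cone}(b), $E\|J_{0,t}\|$ is comparable to $\|EJ_{0,t}\|$. So $\gamma_1(\bar\nu)$ is the largest real part of a root of $b-ma$.

For $\operatorname{Re}z\geq0$ we have $|a(z)/b(z)|\leq\int_0^\infty h=\alpha_1/\beta_q$. So there is no root in this half plane if $m\alpha_1<\beta_q$. Otherwise $b(0)-ma(0)\leq0$, and there is a root in $[0,\infty)$. Thus, with or without (H),
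\begin{equation}\label{g1}
\gamma_1(\bar\nu)<0\iff m(\nu)\int_0^\infty h<1 .
\end{equation}
Now apply Lemma \ref{crit} and Theorem \ref{main} with $\kappa=1$. \hfill$\Box$

\pf{P6: Proof of Proposition \ref{kernels}}
Multiplying $h$ by a positive constant, or by $e^{\lambda t}$ with $\lambda\in\R$, multiplies $\Gamma_T$ by a positive constant. We use this freely.

(a) We may take $h$ concave and non-negative on $[0,\infty)$. Then it is non-decreasing, and positive on $(0,\infty)$. So $\phi=h'/h$ is non-negative and non-increasing. Let $R=1-k_T$, with $k_T$ as in \eqref{k}. For $s<t$,
\begin{align*}
\frac{\partial_s\partial_tR}{R}&=-\phi'(t-s)-\big(\phi(t-s)-\phi(T-s)\big)\big(\phi(t-s)-\phi(t)\big)\\
&\geq-(\phi'+\phi^2)(t-s)=-\frac{h''}{h}(t-s)\geq0 .
\end{align*}
Since $R(0,t)=R(s,T)=1$, we get
\[
k_T(s,t)=\iint_{0<u<v<T}1_{(u,v)}(s)\,1_{(u,v)}(t)\,\partial_u\partial_vR(u,v)\,du\,dv .
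\]
This extends to $s=t$ by monotone convergence. So $k_T$ is positive semidefinite.

(b) As $h\geq0$, the roots of $b$ are real. A direct computation gives $\Delta=h'(0)^2-h(0)h''(0)$. For a double root, $e^{-\eta t}h=c_1+c_2t$ with $\Delta=c_2^2>0$, and (a) applies. For distinct roots, $e^{-\eta t}h=c_1+c_2e^{-\delta t}$ with $c_1,\delta>0$, $c_2\neq0$ and $\Delta=-c_1c_2\delta^2$. If $\Delta>0$, (a) applies again. If $\Delta<0$, then $h$ is strictly log-convex, so $\Gamma_T(t,t)<0$.

(c) Normalize $\alpha_1=1$ and multiply $h$ by $e^{\beta_1t/3}$. Then $h(0)=h'(0)=0$, $h''(0)=1$ and $\mathcal Dh=0$, for an operator $\mathcal Df=f'''+b_2f'+b_3f$. We must show that (H) is equivalent to $h'\geq0$. Either condition implies $h>0$ on $(0,\infty)$, see Step 1 of P3, so we assume this.

Put $\tilde h(t)=h(T-t)$. For $w\in C_c^\infty(0,T)$ define $f$ by
\[
h(t)f(t)=\int_0^th(t-s)h(s)w(s)\,ds .
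\]
Then $f$ vanishes near $0$, and $\mathcal D(hf)=hw$. Every $f\in C_c^\infty(0,T)$ arises in this way. By \eqref{Gamma},
\[
\iint\Gamma_T(s,t)w(s)w(t)\,ds\,dt=h(T)^2f(T)^2-2h(T)\int_0^Tf\,\tilde h\,\mathcal D(hf)\,dt .
\]
Differentiation shows that $\tilde h\,\mathcal D(hf)=(g_2f''+g_1f'+g_0f)'$, where
\[
g_2=h\tilde h,\qquad g_1=2h'\tilde h-h\tilde h',\qquad g_0=h''\tilde h-h'\tilde h'+h\tilde h''+b_2h\tilde h .
\]
Here $g_0'=0$, so $g_0=g_0(0)=h(T)$. Also $g_1(T)=g_2(T)=0$. After two integrations by parts the boundary terms cancel, and the quadratic form equals
\[
2h(T)\int_0^T\big(g_1-\tfrac12g_2'\big)f'^2dt=3h(T)\int_0^T\big[h'(t)h(T-t)+h(t)h'(T-t)\big]f'(t)^2dt .
\]
So (H) holds if and only if the bracket is non-negative for all $0<t<T$. This follows from $h'\geq0$, and the choice $T=2t$ gives the converse.

Finally return to the original kernel, and suppose that the roots are real. Then $h'-\eta h$ is a positive multiple of a convolution of two exponentials, and $\eta\geq-\beta_1/3$. Hence $3h'+\beta_1h\geq0$. \hfill$\Box$

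\pf{P7: Proof of Proposition \ref{levy}}
Put $\bar h=\int_0^\infty h$, and let $X(\cdot)$ be as in P4. We claim that it suffices to find $\varrho>0$ with
\begin{equation}\label{res}
X(\varrho/\bar h)\sum_{k\geq1}h(k\varrho)>1 .
\end{equation}
By continuity we can then take $\varrho$ regular, and $\xi<\varrho/\bar h$ with $X(\xi)\sum_{k\geq1}h(k\varrho)>1$. Consider the deterministic scheme with a jump $X=X(\xi)$ at each multiple of $\varrho$. With $\hat h(z)=\sum_{k\geq1}h(k\varrho)z^k$, \eqref{Z} gives
\[
\sum_{n\geq1}\ba'(e^{B\varrho}\Pi_X)^{n-1}e^{B\varrho}\be\;z^n=\sum_{k\geq1}X^{k-1}\hat h(z)^k .
\]
This diverges for some $z\in(0,1)$, so the exponent of the scheme is positive. By Lemma \ref{approx}, $\gamma_0(\nu_j)>0$ for large $j$. But $m(\nu_j)=\xi/\varrho<1/\bar h$, so $\gamma_1(\bar\nu_j)<0$ by \eqref{g1}. This proves the claim.

Let $p=q$ and $|\eta|\alpha_1<\alpha_q\beta_q$, that is, $h(0)/\bar h+\eta>0$. By Lemma \ref{cone}(d), $h(\varrho)\geq ce^{\eta\varrho}$ for arbitrarily large $\varrho$. This gives \eqref{res}. If $q=2$ and $\Delta<0$, then $0<h(t)<h(0)e^{\eta t}$ for $t>0$ by P6(b). So $\bar h<h(0)/|\eta|$, and this case applies.

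Let $q-p\geq3$. Then $h(0)=h'(0)=h''(0)=0$, and \eqref{res} says that
\[
F(\varrho):=\sum_{k\geq1}h(k\varrho)-\bar h/\varrho>0 .
\]
Let $\tilde B_3$ be the third periodic Bernoulli function. The Euler--Maclaurin formula gives $F(\varrho)=\frac{\varrho^2}{6}\int_0^\infty\tilde B_3(t/\varrho)h'''(t)\,dt$. Since $|\tilde B_3(u)|\leq cu$, Fubini's theorem applies:
\[
\int_\varepsilon^\infty\frac{F(\varrho)}{\varrho^3}\,d\varrho=\frac16\int_0^\infty h'''(t)\int_0^{t/\varepsilon}\frac{\tilde B_3(u)}{u}\,du\,dt .
\]
As $\tilde B_3$ has mean zero, the inner integral is bounded, and it tends to a constant as $\varepsilon\downarrow0$. So the right side tends to a multiple of $\int_0^\infty h'''=-h''(0)=0$. But $F(\varrho)<0$ for large $\varrho$. Hence $F$ is positive somewhere. \hfill$\Box$

\pf{P8: Proof of Proposition \ref{ross}}
We may assume that $\lambda$ has mean $1$. Let $\Lambda^{-1}$ be the right-continuous inverse of $\Lambda(t)=\int_0^t\lambda$. The function $\psi(u)=\Lambda^{-1}(u)-u$ has period $\tau$, and $|\psi|\leq\tau$. Let $\bar\psi$ be its mean. For $\sigma\in[0,\tau]$ put
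\[
\chi_\sigma(u)=u+\psi(u+\sigma)-\bar\psi=\Lambda^{-1}(u+\sigma)-\sigma-\bar\psi .
\]
This map is increasing, moves points by at most $2\tau$, and carries $\bar\nu$ to a shift of $\nu$. Its mean over $\sigma$ is the identity.

Let $\omega$ be Poisson with intensity $\bar\nu$ restricted to $(2\tau,(n+2)\tau)\times[\varepsilon,1/\varepsilon]$. Let $U=U_{(n+4)\tau}$ be as in \eqref{U}. By \eqref{Z}, $U$ is a sum of products of log-convex functions of the gaps. So it is a log-convex function of the ordered jump times, and
\[
\log U(\omega)\leq\frac1\tau\int_0^\tau\log U(\chi_\sigma\omega)\,d\sigma .
\]
By Jensen's inequality, $\av{U(\omega)}\leq\sup_\sigma\av{U(\chi_\sigma\omega)}$. Each $\chi_\sigma\omega$ is part of a Poisson process whose intensity is a shift of $\nu$. By Lemma \ref{cone} and \eqref{shift}, the supremum is at most $\av{\|J_{0,(n+3)\tau}\|}+c$, computed under $\nu$.

As $\varepsilon\downarrow0$, the left side increases to $\av{\ell'e^{2B\tau}J_{0,n\tau}e^{2B\tau}\bv}$, computed under $\bar\nu$. Since $e^{2B\tau}$ is invertible, this is at least $\av{\|J_{0,n\tau}\|}-c$. Divide by $n\tau$ and let $n\to\infty$. \hfill$\Box$

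\begin{thebibliography}{99}
\bibitem{AB} A. Aknouche and A. Bibi. Quasi-maximum likelihood estimation of periodic GARCH processes. arXiv:0709.2982, 2007.
\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. arXiv:1811.01816, 2018.
\bibitem{BO} N. Baca\"er and R. Ouifki. Growth rate and basic reproduction number for population models with a simple periodic factor. \emph{Math. Biosci.} 210 (2007), 647--658.
\bibitem{Bo} T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31 (1986), 307--327.
\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232 (2006), 222--258.
\bibitem{BP} P. Bougerol and N. Picard. Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20 (1992), 1714--1730.
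\bibitem{BH} P. Br\"and\'en and J. Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192 (2020), 821--891.
\bibitem{BCL} P. Brockwell, E. Chadraa and A. Lindner. Continuous-time GARCH processes. \emph{Ann. Appl. Probab.} 16 (2006), 790--826.
\bibitem{CGL} J. Clairambault, S. Gaubert and T. Lepoutre. Comparison of Perron and Floquet eigenvalues in age structured cell division cycle models. arXiv:0812.0803, 2008.
\bibitem{CGP} J. Clairambault, S. Gaubert and B. Perthame. An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations. arXiv:0704.3820, 2007.
\bibitem{E} R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50 (1982), 987--1007.
\bibitem{KLM} C. Kl\"uppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41 (2004), 601--622.
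\bibitem{KKO} Y. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18 (2013).
\bibitem{MRM} M. Mohammadi, S. Rezakhah and N. Modarresi. Continuous-time GARCH process driven by semi-L\'evy process. arXiv:1803.00733, 2018.
\bibitem{MRM2} M. Mohammadi, S. Rezakhah and N. Modarresi. Semi-L\'evy driven continuous-time GARCH process. arXiv:1812.10777, 2018.
\bibitem{Ro} T. Rolski. Queues with non-stationary input stream: Ross's conjecture. \emph{Adv. Appl. Probab.} 13 (1981), 603--618.
\end{thebibliography}
\end{document}
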